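# Learning Noisy Simplices from Polynomially Many Samples Takes Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much computation it takes to fit a simplex to noisy data. Points are drawn uniformly from an unknown simplex in $\mathbb R^K$ and perturbed by Gaussian noise. The learner must return a simplex and a noise level whose law is close to that of the data in total variation. Saberi, Najafi, Motahari and Khalaj showed that $\tilde O(K^2/\varepsilon^2)$ samples suffice, with only a logarithmic dependence on the shape of the simplex. Their search takes time $\exp(\tilde O(K^2))$, and they asked for a polynomial-time algorithm. Without noise, one is known for simplices of every shape. We prove that with noise none exists unless $\mathsf{NP}=\mathsf{RP}$. Under the randomized exponential time hypothesis, every learner that uses polynomially many samples needs time $\exp(K^{1-o(1)})$. This holds for error $0.99$, for a known noise level, and at a signal-to-noise ratio above any fixed power of $K$. Conversely, for every fixed error and every $\gamma>0$, all noisy simplices can be learned from polynomially many samples in time $\exp(O(K^{1+\gamma}))$. The hardness has an arithmetic source: a uniform distribution gives every vertex the same weight, so the moments of the data impose integer constraints on the vertices.

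## 1 Introduction

In spectral unmixing and in the analysis of mixed tissues, each observation is a noisy convex combination of unknown pure sources. The standard model is
$$
y_i=V\phi_i+z_i,\qquad i=1,\dots,n .
$$
The columns of $V\in\mathbb R^{K\times(K+1)}$ are the vertices of a simplex, the weights $\phi_i$ are uniform on the probability simplex, and $z_i\sim\mathcal N(0,\sigma^2I)$. Since the vertices are the objects of interest, the learner is asked to output a simplex.

When $\sigma=0$, every simplex can be learned in polynomial time, however stretched it is (Anderson et al., 2013). When $\sigma>0$, Saberi et al. (2023, Theorems 3.4 and 3.5) fit a noisy simplex to total variation (TV) error $\varepsilon$ from $\tilde O(K^2/\varepsilon^2)$ samples. The shape enters their bound only through a logarithm, but their estimator compares $\exp(\tilde O(K^2))$ candidates. One might hope that a larger polynomial number of samples, or a large signal-to-noise ratio (SNR), would restore the efficiency of the noiseless case.

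We show that neither does, and we identify the optimal exponent.

* **Lower bound (Theorem 3.6).** Fix $\varepsilon<1$ and constants $b,c$. Learning noisy simplices with $\mathrm{SNR}\ge K^b$ to TV error $\varepsilon$ from $K^c$ samples is NP-hard. Under the randomized exponential time hypothesis, it cannot be done in time $\exp(K^{1-\gamma})$ for any $\gamma>0$. The same holds for merely testing whether the data come from a noisy simplex.
* **Upper bound (Theorem 3.9).** For every fixed $\varepsilon,\gamma>0$, polynomially many samples and time $\exp(O(K^{1+\gamma}))$ suffice. No assumption is made on the simplex or on the unknown noise level.

The hard simplices are thinner than the noise in many directions. Their shape parameters are polynomial in $K$, so the sample bound of Saberi et al. is $\tilde O(K^2)$ for them. Our lower bound does not cover simplices with constant shape parameters, or learners that may output an arbitrary density.

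The lower bound has three steps. We first construct two point sets that share a large number of moments, and that are the only two configurations consistent with a much smaller number of those moments. Next we glue copies of this gadget along a Boolean formula, and draw samples from the Dirichlet model in which every variable takes the value $1/2$. If the formula is satisfiable, these samples are statistically indistinguishable from those of a noisy simplex. Finally, we show that every noisy simplex that fits the samples reveals a satisfying assignment.

### 1.1 Related Works

We group earlier work into learning guarantees and hardness results.

For noiseless data, Anderson et al. (2013) gave a polynomial-time algorithm, and Najafi et al. (2021) showed that maximum likelihood needs only $\tilde O(K^2/\varepsilon)$ samples. Li et al. (2026) study scalable minimum-volume estimation. For noisy data, the closest work is Saberi et al. (2023). Its extension (Saberi et al., 2025) adds information-theoretic lower bounds and keeps an exponential-time estimator. Tensor methods and noisy independent component analysis (Arora et al., 2012; Anandkumar et al., 2014) are efficient, but their cost grows polynomially with a condition number. Bhattacharyya and Kannan (2020) require data near each vertex.

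Finding a smallest enclosing simplex and computing a nonnegative matrix factorization are NP-hard (Packer, 2002; Vavasis, 2009). These results concern adversarial inputs and do not apply to samples from the model. The study of NP-hardness for proper learning goes back to Pitt and Valiant (1988). Blanc et al. (2025) derived trade-offs between samples and time from NP-hardness for specially constructed concept classes. Like them, we run the learner on a distribution outside the class that it cannot tell from a member of the class.

For separated mixtures of $k$ spherical Gaussians, Diakonikolas and Kane (2020) showed that $k^{O(d)}$ samples reduce the dependence of the running time on $k$ to $k^{O(d^2k^{1/d})}$. Theorem 3.6 rules out any such trade-off for simplices. Our upper bound uses their idea of covering the near-zero set of a space of polynomials. We prove the form we need by a counting argument of Alon et al. (1997). The passage from simplex weights to independent gamma variables is classical, and Anderson et al. (2013) used it for this problem. Point sets with equal power sums are the subject of the Prouhet–Tarry–Escott problem.

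Section 2 fixes the notation and the computational model. Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

## 2 Notation and Definitions

We write $N=K+1$, $|\cdot|$ for the Euclidean norm, and $e_j$ for the coordinate vectors. For a multi-index $\alpha$ of degree $|\alpha|$, $v^\alpha$ is the corresponding monomial and $\kappa_\alpha$ the joint cumulant.

For a simplex $\mathcal S\subset\mathbb R^K$, let $f_{\mathcal S}$ be its uniform law, $\mathcal L_{\max}$ its diameter, and $\mathcal A_{\max}$ the volume of its largest facet. Let $G_\sigma=\mathcal N(0,\sigma^2I)$. A *noisy simplex* is a law $f_{\mathcal S}*G_\sigma$ with $\sigma>0$. Following Saberi et al. (2023), we put $\mathrm{SNR}=\mathcal L_{\max}/(K\sigma)$.

**Definition 2.1** (Isoperimetricity; Najafi et al., 2021). A simplex is $(\underline\theta,\bar\theta)$-isoperimetric if
$$
\mathcal A_{\max}\le\bar\theta\,\mathrm{Vol}(\mathcal S)^{(K-1)/K},\qquad \mathcal L_{\max}\le\underline\theta K\,\mathrm{Vol}(\mathcal S)^{1/K}.
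$$

**Definition 2.2** (Dirichlet mean). Let $\mu$ be a finitely supported nonnegative measure of total mass $|\mu|>0$. For each atom $v$, take an independent gamma variable $\Gamma_v$ with shape $\mu(v)$ and scale $1$. Put $\Gamma=\sum_v\Gamma_v$ and $\phi_v=\Gamma_v/\Gamma$. We write $\mathrm{Dir}[\mu]$ for the law of $\sum_v\phi_vv$.

If $\mu=\sum_i\delta_{v_i}$, with repetitions allowed, then $\mathrm{Dir}[\mu]$ is the law of $\sum_i\phi_iv_i$ for uniform weights. It is then log-concave, and it equals $f_{\mathcal S}$ when the $v_i$ are the vertices of $\mathcal S$. The independence of $\Gamma$ and $\phi$, and the additivity of cumulants, give
$$
\begin{aligned}
\mathbb E\Big(\sum_v\Gamma_vv\Big)^\alpha&=|\mu|(|\mu|+1)\cdots(|\mu|+|\alpha|-1)\;\mathbb E\Big(\sum_v\phi_vv\Big)^\alpha,\\
\kappa_\alpha\Big(\sum_v\Gamma_vv\Big)&=(|\alpha|-1)!\int v^\alpha\,d\mu .
\end{aligned}\tag{1}
$$

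**Definition 2.3** (Generalized noisy simplex). This is the convolution of $\mathrm{Dir}[\sum_{i=1}^{N'}\delta_{\hat v_i}]$ with an arbitrary Gaussian law, where $N'\ge K+1$ and the vertices $\hat v_i\in\mathbb R^K$ are arbitrary.

### 2.1 Problem Definition

An *$\varepsilon$-learner* for a class of noisy simplices receives i.i.d. samples from a member of the class. With probability at least $2/3$, it outputs the vertices and noise level of a noisy simplex within TV distance $\varepsilon$ of that member.

An *$\varepsilon$-tester* accepts each member of the class with probability at least $2/3$. With the same probability, it rejects each law at TV distance more than $\varepsilon$ from every noisy simplex.

Algorithms are randomized Turing machines that may read as many digits of the samples as their time allows. In the upper bound, the affine normalization of the data is counted in arithmetic operations, because its precision depends on the unknown scale. On the class of Theorem 3.6, polynomially many digits suffice for it.

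We call a CNF formula *sparse* if it has the following properties:

* each clause has two or three distinct variables;
* each variable occurs between one and three times;
* each literal occurs at most twice.

Any 3-CNF formula can be made sparse with a linear increase in size. One replaces each occurrence by a fresh variable and ties the copies together by a cycle of implications.

The *randomized exponential time hypothesis* (rETH) states that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT on $s$ variables in time $O(2^{\delta s})$. By the sparsification lemma (Impagliazzo et al., 2001), it implies that satisfiability of sparse formulas cannot be decided in randomized time $2^{o(s)}$.

## 3 The Computational Cost of Learning Noisy Simplices

We begin with an outline.

(*A two-state gadget*): We build $2p$ points whose even and odd halves have the same moments up to a large order $k$. Among configurations with integer multiplicities, moments of order at most $16$ already force one of the two halves.

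(*Encoding a formula*): Each variable receives a gadget, and gadgets share one point for each clause. We subtract one copy of each shared point. The multiplicities then stay nonnegative exactly when the chosen halves satisfy the formula.

(*Decoding*): A hypothesis that overlaps the data in total variation has nearly correct low-order moments on one of many copies of the formula. Its vertices then spell out a satisfying assignment.

(*A matching algorithm*): Moments of constant order confine each vertex to a list of size $\exp(K^\gamma)$. We select among the simplices with vertices in this list.

### 3.1 A Two-State Gadget

Index the coordinates of $\mathbb R^r$ by $0,\dots,r-1$. We call the first four coordinates *ports* and the others *private*. For $u\in\mathbb R^r$, let $u'$ be its private part and $z_0(u)$ the sum of all its coordinates.

**Lemma 3.1** (Gadget). *For every $k\ge1$ there are a prime $p\ge5$, a dimension $r\ge5$, and distinct points $q(0),\dots,q(2p-1)\in\mathbb R^r$ with $z_0(q(g))=1$ for all $g$ and $q(g)=e_g$ for $g\le3$, such that:*

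*(a) $\sum_g(-1)^gh(q(g))=0$ for every polynomial $h$ of degree at most $k$.*

*(b) The points form the zero set of a nonnegative polynomial $F$ of degree at most $8$, and $q(g)'\ne0$ for $g\ge4$.*

*(c) If $\lambda_4,\dots,\lambda_{2p-1}$ are rational and $\sum_{g\ge4}\lambda_gq(g)'=0$, then $\lambda_g=t(-1)^g$ for some $t$.*

The degree in (b) does not grow with $k$. The points have many real linear dependencies, but (c) leaves only one rational dependency. This makes integer multiplicities rigid. Put
$$
\psi(t)=t^4(1+t)^2/4,
$$
so that $\psi\ge0$, $\psi(0)=\psi(-1)=0$ and $\psi(1)=1$.

**Lemma 3.2** (Rigidity). *Fix a gadget and $B>0$. For every sufficiently small $\rho>0$ there is $\eta>0$ with the following property. Let $(u_i)$ be a finite family in $\mathbb R^r$, and suppose that $\nu=\sum_i\psi(z_0(u_i))\,\delta_{u_i}$ satisfies*
$$
\int(1+|u|^2)\,d\nu\le B,\qquad\int|u'|^2F(u)\,d\nu\le\eta,\qquad\Big|\int u'\,d\nu-\frac12\sum_gq(g)'\Big|\le\eta .\tag{2}
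$$
*Then one parity is selected in the following sense. For each $g\ge4$ of that parity, some $u_i$ lies within $\rho$ of $q(g)$. For each $g\ge4$ of the other parity, no $u_i$ lies within $2\rho$ of $q(g)$.*

### 3.2 Encoding a Formula

Fix a gadget with $k\ge6$. In the lower bound, implied constants may depend on the gadget and on $\varepsilon$, but not on the formula.

Let $\Phi$ be a sparse formula with $s$ variables, and let $M$ be a large integer. Take $T=M^{17}$ copies of $\Phi$ on disjoint variables. Below, $x$ and $C$ range over the variables and clauses of all the copies.

Give each variable $x$ its own $r$ coordinates. Assign distinct ports of $x$ to its occurrences: an even port to a positive occurrence and an odd port to a negative one. For each clause $C$, merge the ports assigned to its literals into a single coordinate, also called $C$. Let $D$ be the resulting number of coordinates.

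Write $W_x$ for the $r$ coordinates of $x$, and put $U_C=\bigcup_{x\in C}W_x$. Let $q_x(g)\in\mathbb R^D$ be the copy of $q(g)$ supported on $W_x$. For a fractional assignment $w$ with $w_x\in[0,1]$, define
$$
\mu_w=\sum_x\Big(w_x\sum_{g\text{ even}}\delta_{q_x(g)}+(1-w_x)\sum_{g\text{ odd}}\delta_{q_x(g)}\Big)-\sum_C\delta_{e_C}+M\delta_0+M\sum_{j=1}^D\delta_{-e_j}.
$$
We call $0$ and the points $-e_j$ the *heavy* atoms. They smooth the distribution, so that high moments are hard to observe.

The total mass of $\mu_w$ is an integer $N=\Theta(sM^{18})$ that does not depend on $w$. We set $K=N-1$, which is at least $D$, and regard $\mathbb R^D$ as a coordinate subspace of $\mathbb R^K$.

Only the atoms $e_C$ can have negative weight. The weight of $e_C$ is the sum of the values of the literals of $C$, minus one. Two cases matter.

* If $w$ is a satisfying assignment, then $\mu_w$ is a sum of $K+1$ unit masses. These are the vertices of a flat simplex.
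* If $w_x=1/2$ for all $x$, then the measure, written $\mu_{1/2}$, is nonnegative. It can be constructed without solving $\Phi$.

**Lemma 3.3** (Indistinguishability). *If $w$ is a satisfying assignment, then*
$$
\mathrm{TV}\big(\mathrm{Dir}[\mu_w],\mathrm{Dir}[\mu_{1/2}]\big)=O\big(KM^{-(k+1)/2}\big).
$$

### 3.3 Decoding

Fix $\varepsilon<1$. For $0<\sigma\le1/K$, put
$$
P_\Phi=\mathrm{Dir}[\mu_{1/2}]*G_\sigma .
$$
Let $Q$ be a generalized noisy simplex with $\mathrm{TV}(P_\Phi,Q)\le\varepsilon$. Center and rescale its vertices:
$$
u_i=\frac N{N'}\Big(\hat v_i-\frac1{N'}\sum_l\hat v_l\Big).
$$

**Lemma 3.4** (Local moments). *There is a copy of $\Phi$ such that, for every clause $C$ of this copy and every monomial in the coordinates $U_C$ with $3\le|\alpha|\le16$,*
$$
\sum_iu_i^\alpha=\int v^\alpha\,d\mu_{1/2}+O(M^{-1/2}).\tag{3}
$$

**Lemma 3.5** (Reading the assignment). *If $M$ exceeds a constant depending on the gadget and $\varepsilon$, then a satisfying assignment of $\Phi$ can be computed in polynomial time from the vertices of $Q$. In particular, no such $Q$ exists when $\Phi$ is unsatisfiable.*

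For integers $b,c\ge0$, let $\mathbb H_K(b,c)$ be the class of noisy simplices $f_{\mathcal S}*G_\sigma$ such that:

* $\sigma=K^{-b-1}$ and $\mathrm{SNR}\ge K^b$;
* $\mathcal S$ lies in the ball of radius $K$ about the origin;
* $\mathcal S$ is $(K^{b+c+3},K^{b+c+3})$-isoperimetric.

**Theorem 3.6** (Hardness of learning noisy simplices). *Fix $\varepsilon,\gamma\in(0,1)$ and integers $b,c\ge0$. Suppose that, for all large $K$, an algorithm is an $\varepsilon$-learner or an $\varepsilon$-tester for $\mathbb H_K(b,c)$ and uses at most $K^c$ samples.*

1. *If it runs in polynomial time, then $\mathsf{NP}=\mathsf{RP}$.*
2. *If it runs in time $\exp(O(K^{1-\gamma}))$, then rETH is false.*

*Both statements remain true if the learner may output a generalized noisy simplex.*

In particular, the theorem applies to every learner for all noisy simplices whose sample size is $K^{O(1)}(\underline\theta\bar\theta)^a$ with a fixed $a<1/2$. On $\mathbb H_K(b,c)$, this size is at most $K^c$ once $c$ is large. So the dependence on shape, which is logarithmic for an unrestricted learner, must be polynomial for an efficient one.

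### 3.4 A Matching Algorithm

Fix an integer $d\ge1$ and let $m(x)=(x^\alpha)_{|\alpha|\le d}$. The images of the $N$ vertices under $m$ span a space of dimension at most $N$, and moments of the data locate this space approximately. The next lemma, a version of the covering theorem of Diakonikolas and Kane (2020), shows that few points are mapped near such a space.

**Lemma 3.7** (Few candidate vertices). *Let $0<\rho\le1$, let $\Lambda\subset[-3N,3N]$ be finite, and let $W$ be a subspace of dimension at most $N$. Suppose that $X\subset\Lambda^K$ is $\rho$-separated in $\ell_\infty$ and that*
$$
\mathrm{dist}(m(x),W)\le\xi:=\frac{(\rho/4N)^d}{2N+2}\qquad\text{for all }x\in X .
$$
*Then $\log|X|=O\big(dN^{1/d}\log^2(3K|\Lambda|^2)\big)$.*

We also need to know that a small change of parameters changes the law little, even for a thin simplex. Fix a positive definite matrix $R$ with $\|R\|\le1$. For $V=(v_0,\dots,v_K)$, put
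$$
P_{V,t}=\mathrm{Dir}\Big[\sum_i\delta_{v_i}\Big]*\mathcal N(0,tR).
$$
Call $(V,t)$ *admissible* if $\|v_i\|_\infty\le4N$ for all $i$, $0<t\le2$, and $\mathrm{Cov}(P_{V,t})\succeq I/4$.

**Lemma 3.8** (Stability). *If $(V,t)$ is admissible, then translation by $h$ changes $P_{V,t}$ by at most $2\sqrt N|h|$ in total variation. If $(\tilde V,\tilde t)$ is also admissible, with $\|v_i-\tilde v_i\|_\infty\le\rho$ for all $i$ and $|t-\tilde t|\le\rho^2$, then*
$$
\mathrm{TV}(P_{V,t},P_{\tilde V,\tilde t})\le5N\sqrt\rho .
$$

**Theorem 3.9** (Learning every noisy simplex). *For every fixed integer $d\ge1$ and every $\varepsilon\in(0,1)$, there is an $\varepsilon$-learner for the class of all noisy simplices in $\mathbb R^K$, with unknown $\sigma$. It uses $(2K/\varepsilon)^{O_d(1)}$ samples and runs in time*
$$
\exp\Big(O_d\big(K^{1+1/d}\log^2(2K/\varepsilon)\big)\Big).
$$

## 4 Conclusions

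Fix any error in $(0,1)$, and consider the exponents $a$ for which all noisy simplices can be learned from polynomially many samples in time $\exp(O(K^a))$. Under rETH, their infimum is exactly $1$. An inverse-polynomial amount of Gaussian noise therefore turns a polynomial-time problem into an exponential one, while the sample complexity stays nearly quadratic.

Three questions remain open. We do not know whether quasi-polynomially many samples permit quasi-polynomial time. We do not know whether a learner that may output any efficiently samplable law can run in polynomial time. It is also open whether, for constant isoperimetric parameters, $\tilde O(K^2/\varepsilon^2)$ samples suffice in polynomial time at every noise level.

## Appendix A. Proof of Theorems

### Proof of Theorem 3.6

We may assume that $\gamma$ is rational. Fix the gadget with $k=\lceil80(c+3)/\gamma\rceil$. Given a sparse formula $\Phi$ with $s$ variables, carry out the construction of Section 3.2 with $M=\lceil s^{\gamma/20}\rceil$, and put $\sigma=K^{-b-1}$. For large $s$,
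$$
K\le s^{1+\gamma}\qquad\text{and}\qquad M\ge K^{\gamma/40}.
$$
The bound in Lemma 3.3 is therefore at most $K^{-c-1}$.

**A satisfying assignment gives a nearby noisy simplex.** Suppose that $\Phi$ is satisfiable. Use a satisfying assignment in every copy, and write $\mu_w=\sum_{i=0}^K\delta_{v_i}$.

Take a singular value decomposition $O_1\Delta O_2^\top$ of the matrix with columns $v_i-v_0$, $1\le i\le K$. Put $\tau=K^{-b-c-2}$ and $\Theta=O_1(\Delta+\tau I)O_2^\top$. Let $\mathcal S$ have the vertices $v_0$ and $v_0+\Theta e_i$. Each vertex has moved by at most $\tau$. Coupling the weights shows that $f_{\mathcal S}*G_\sigma$ is within TV distance $\tau/\sigma=K^{-c-1}$ of $\mathrm{Dir}[\mu_w]*G_\sigma$. Hence
$$
\mathrm{TV}(P_\Phi,f_{\mathcal S}*G_\sigma)\le2K^{-c-1}.\tag{4}
$$

We check that this noisy simplex belongs to $\mathbb H_K(b,c)$. Its vertices have norm $O(1)$. Two of them lie near distinct points $-e_j$, so $1\le\mathcal L_{\max}=O(1)$ and $\mathrm{SNR}\ge K^b$.

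Since $\|\Theta^{-1}\|\le1/\tau$, each barycentric coordinate has a gradient of norm at most $\sqrt K/\tau$. The smallest height of $\mathcal S$ is thus $h\ge\tau/\sqrt K$. Put
$$
\ell=K\,\mathrm{Vol}(\mathcal S)^{1/K}=K\big(|\det\Theta|/K!\big)^{1/K}.
$$
Hadamard's inequality and $1\le K/(K!)^{1/K}\le e$ give $\tau\le\ell\le e\mathcal L_{\max}$. The two ratios in Definition 2.1 are $\ell/h$ and $\mathcal L_{\max}/\ell$. Both are $O(\sqrt K/\tau)$, which is at most $K^{b+c+3}$ for large $K$.

**Sampling.** All weights of $\mu_{1/2}$ are multiples of $1/2$. List its atoms as $a_1,\dots,a_{2N}$, each with multiplicity twice its weight. For independent standard Gaussian vectors $\zeta$ and $\zeta'$, the vector
$$
\frac{\sum_i\zeta_i^2a_i}{\sum_i\zeta_i^2}+\sigma\zeta'
$$
has law $P_\Phi$. The coordinates of the $a_i$ belong to a fixed finite set of algebraic numbers. Each coordinate of a sample has density at most $1/\sigma$, so it is unlikely to lie close to a rounding boundary. The first $t$ digits of $K^c$ samples can therefore be generated in time $\mathrm{poly}(K,t)$, with TV error at most $1/K$.

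**The reduction.** Run the given algorithm on these samples, and stop it at its time bound. If $\Phi$ is satisfiable, then by (4) its input is within TV distance $3/K$ of a valid input.

In that case a learner outputs, with probability at least $2/3-3/K$, a hypothesis within $(1+\varepsilon)/2$ of $P_\Phi$. Lemma 3.5, applied with $(1+\varepsilon)/2$ in place of $\varepsilon$, produces a satisfying assignment. We accept only after verifying the assignment.

A tester accepts with probability at least $2/3-3/K$ when $\Phi$ is satisfiable. When $\Phi$ is unsatisfiable, Lemma 3.5 shows that it rejects with probability at least $2/3-1/K$.

In both cases we decide satisfiability with bounded error, in time polynomial in $K$ and in the running time of the algorithm. A polynomial running time gives $\mathsf{NP}\subseteq\mathsf{BPP}$, and hence $\mathsf{NP}=\mathsf{RP}$. A running time of $\exp(O(K^{1-\gamma}))$ gives total time $\exp(O(s^{1-\gamma^2}))=2^{o(s)}$, contradicting rETH. ∎

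### Proof of Theorem 3.9

In this proof, "polynomial" means $(2K/\varepsilon)^{O_d(1)}$. There are four random steps. Each uses fresh randomness and is run with failure probability at most $1/20$.

**Normalization.** The law of the data is log-concave, so its standardized one-dimensional moments of each fixed order are bounded. Compute the empirical mean $\bar y$ and covariance $\hat\Sigma$. By Chebyshev's inequality, polynomially many samples ensure that $\hat\Sigma^{-1/2}(y-\bar y)$ has a mean of norm at most $1$ and a covariance between $I/2$ and $2I$.

We work in these coordinates. The data now have law $P_{V,t}$, where $R=\hat\Sigma^{-1}/\|\hat\Sigma^{-1}\|$ is known and $0<t\le2$. A uniform simplex with centroid $\bar v$ has covariance
$$
\Sigma_{\mathcal S}=\frac1{N(N+1)}\sum_i(v_i-\bar v)(v_i-\bar v)^\top.\tag{5}
$$
Thus $|v_i|\le1+\sqrt{2N(N+1)}\le3N$, and $(V,t)$ is admissible. Put $\rho=\frac13(\varepsilon/100N)^2$, and let $\xi$ be as in Lemma 3.7.

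**Moments.** Let $\tilde t$ range over a grid in $(0,2]$ with inverse-polynomial mesh. Estimate the moments of the data up to order $2d$. For each $\tilde t$, remove the Gaussian part by subtracting $\tilde tR$ from the second cumulants. Then use (1) to form a symmetric estimate $\hat A$ of
$$
A=\sum_im(v_i)m(v_i)^\top.
$$
Each entry of $\hat A$ is a polynomial in the empirical moments and $\tilde t$, of bounded degree and with polynomially bounded coefficients. So with polynomially many samples and a fine enough mesh, the grid value nearest to $t$ satisfies
$$
|\tilde t-t|\le\rho^2\qquad\text{and}\qquad\|\hat A-A\|\le\xi^2/8 .
$$

Let $W$ be the span of the top $N$ eigenvectors of $\hat A$. Since $A$ has rank at most $N$, for this grid value every unit vector $a\perp W$ satisfies $a^\top Aa\le\xi^2/4$. Hence $\mathrm{dist}(m(v_i),W)\le\xi/2$ for all $i$.

**Candidates.** Take a grid $\Lambda\subset[-3N,3N]$ of polynomial size. Choose it so fine that rounding to $\Lambda^K$ moves each $x\in[-3N,3N]^K$ by at most $\rho$ and moves $m(x)$ by at most $\xi/2$.

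For each $\tilde t$, enumerate $\Lambda^K$. Among the points with $\mathrm{dist}(m(x),W)\le\xi$, greedily choose a maximal subset $X$ that is $\rho$-separated in $\ell_\infty$. Form all $N$-tuples from $X$, and move the points of each tuple by at most $\rho$ to make them affinely independent. Keep the admissible pairs $(\tilde V,\tilde t)$. By Lemma 3.7, the number $L$ of candidates satisfies
$$
\log L=O_d\big(K^{1+1/d}\log^2(2K/\varepsilon)\big).
$$

For the grid value nearest to $t$, some tuple is within $3\rho$ of $V$ in every entry. Couple the weights and the Gaussian vectors of the two laws. In every unit direction, the candidate has standard deviation at least $2^{-1/2}-6\sqrt K\rho\ge1/2$, so it is admissible. By Lemma 3.8, it is within TV distance $5N\sqrt{3\rho}=\varepsilon/20$ of the data.

**Selection.** By Lemma 3.8, the density $f$ of each candidate satisfies $\|\partial_jf\|_1\le4\sqrt N$. Averaging $f$ over grid cubes of side $\tau$, one coordinate at a time, changes it by at most $4K\sqrt N\tau$ in $L^1$. Moreover, all but $\varepsilon/100$ of its mass lies in a fixed cube of polynomial side.

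Thus every candidate is within $\varepsilon/40$ of a histogram on a common set of $\exp(O(K\log(2K/\varepsilon)))$ cells. By simulating the candidates, we compute a histogram within $\varepsilon/20$ of each one. This takes time polynomial in $L$ and the number of cells.

We now use the minimum distance estimate (Devroye and Lugosi, 2001, Theorem 6.3). Given $L$ densities and $\log(3L^2/\delta)/(2\epsilon^2)$ samples, it selects a density whose TV error is at most three times the smallest error plus $4\epsilon$, with probability at least $1-\delta$. For histograms, its computation consists of finite sums.

Take $\epsilon=\varepsilon/10$. The candidate belonging to the selected histogram has error at most
$$
3\varepsilon/10+4\varepsilon/10+\varepsilon/20<\varepsilon .
$$
Undoing the normalization turns its noise covariance $\tilde tR$ into a multiple of the identity, so the output is a noisy simplex. The sample size and running time are as claimed. ∎

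## Appendix B. Proof of Lemmas

### Proof of Lemma 3.1

Let $p$ be a large prime, $\omega=e^{\pi\mathrm i/p}$ and $L=\lceil3\sqrt{2p}\rceil$. Put $a_j=\lfloor2p/3^j\rfloor$ for $0\le j\le J$, where $J$ is the first index with $a_J=0$. Then
$$
a_j=3a_{j+1}+\epsilon_j,\qquad\epsilon_j\in\{0,1,2\}.
$$
Let $A\subset\mathbb Z_{2p}$ consist of the residues of $0,\pm1,\dots,\pm L$ and of all $\pm a_j$, and put $r=|A|$. The real vector space $\{z\in\mathbb C^A:z_{-a}=\overline{z_a}\}$ has dimension $r$. In it, define
$$
q(g)=(\omega^{ag})_{a\in A}.
$$
By the Vandermonde determinant, $q(0),\dots,q(r-1)$ form a basis. We use this basis to identify the space with $\mathbb R^r$. The functional $z_0$ equals $1$ at every $q(g)$, so it is the sum of the coordinates.

**(a)** The set $E=\{0\}\cup\{\pm3^{-j}:j\ge0\}$ is compact. Its $k$-fold sumset is therefore compact, and it consists of rationals whose denominators are powers of $3$. So this sumset has a positive distance $\delta_k$ from $\frac12+\mathbb Z$.

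For each $a\in A$, the number $a/2p$ is within $L/2p$ of $E$ modulo $1$. Choose $p$ so large that $kL/2p<\delta_k$. Then no sum of at most $k$ elements of $A$ equals $p$ modulo $2p$.

A monomial of degree at most $k$ in the $z_a$ takes the value $\omega^{ng}$ at $q(g)$, where $n$ is such a sum. Hence
$$
\sum_g(-1)^g\omega^{ng}=\sum_g\omega^{(n+p)g}=0 .
$$

**(b)** Consider the following equations, with indices taken modulo $2p$:
$$
z_0=1,\qquad z_{a+1}=z_az_1\quad(0\le a<L),\qquad z_{a_j}=z_{a_{j+1}}^3z_{\epsilon_j}\quad(0\le j<J).
$$
Every $q(g)$ satisfies them. Conversely, they imply $z_a=z_1^a$ for $0\le a\le L$, and then $z_{a_j}=z_1^{a_j}$ by downward induction on $j$. For $j=0$ this reads $z_1^{2p}=1$. Together with $z_{-a}=\overline{z_a}$, it follows that $z=q(g)$ for some $g$.

Let $F$ be the sum of the squared moduli of the differences of the two sides. It has degree at most $8$.

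Any five of the points are linearly independent, by the Vandermonde determinant in $z_0,\dots,z_4$. So for $g\ge4$, the point $q(g)$ is outside the span of $q(0),\dots,q(3)$. This means $q(g)'\ne0$.

**(c)** By assumption, there are real numbers $\lambda_0,\dots,\lambda_3$ such that $\sum_{g=0}^{2p-1}\lambda_gq(g)=0$. Hence
$$
\hat\lambda(a):=\sum_g\lambda_g\omega^{ag}=0\qquad\text{for }|a|\le L .
$$
The equations for $a=0,1,2,3$ form a Vandermonde system for $\lambda_0,\dots,\lambda_3$. So these four numbers lie in $\mathbb Q(\omega)$. We show that they are rational.

Let $\tau$ be an automorphism of $\mathbb Q(\omega)$, with $\tau\omega=\omega^n$ and $\gcd(n,2p)=1$. By Dirichlet's approximation theorem, there are integers $a$ and $a^*$ with
$$
1\le a\le\sqrt{2p},\qquad|a^*|\le\sqrt{2p},\qquad a^*\equiv an\pmod{2p}.
$$
For $i=0,1,2,3$, apply $\tau$ to $\hat\lambda(ia)=0$ and subtract $\hat\lambda(ia^*)=0$. The terms with $g\ge4$ cancel, which leaves
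$$
\sum_{g=0}^3(\tau\lambda_g-\lambda_g)\,\omega^{ia^*g}=0 .
$$
Since $p\nmid a^*$, the four numbers $\omega^{a^*g}$ are distinct. Therefore $\tau\lambda_g=\lambda_g$. As $\tau$ was arbitrary, all the $\lambda_g$ are rational.

Now apply all automorphisms to $\hat\lambda(1)=\hat\lambda(2)=0$. This gives $\hat\lambda(a)=0$ for every $a\not\equiv0,p\pmod{2p}$. Since also $\hat\lambda(0)=0$, Fourier inversion gives $\lambda_g=t(-1)^g$. ∎

### Proof of Lemma 3.2

Take $\rho$ so small that the closed balls of radius $3\rho$ about the points $q(g)$, $g\ge4$, have three properties: they are disjoint, they avoid $\{u'=0\}$, and $\psi(z_0)\ge1/2$ on them.

Suppose that the lemma fails. Then there is a sequence of families that violate the conclusion, whose measures $\nu_l$ satisfy (2) with $\eta\to0$. By the first bound in (2), a subsequence converges weakly to a finite measure $\nu$, and the first moments converge as well. By the second bound and Lemma 3.1(b), $\nu$ is supported on
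$$
\{u'=0\}\cup\{q(g):g\ge4\}.
$$

Fix $g\ge4$ and put $n_g=\nu(\{q(g)\})$. Every member of the $l$-th family within $2\rho$ of $q(g)$ has weight at least $1/2$, so the number of such members is bounded. They all tend to $q(g)$, since $\nu$ has no other mass in the ball of radius $3\rho$. Their weights therefore tend to $\psi(1)=1$. It follows that $n_g$ is a nonnegative integer. For large $l$, exactly $n_g$ members lie within $2\rho$ of $q(g)$, and all of them lie within $\rho$.

The third bound in (2) gives
$$
\sum_{g\ge4}\big(n_g-\tfrac12\big)q(g)'=0 .
$$
By Lemma 3.1(c), $n_g=\frac12+t(-1)^g$. Both $\frac12+t$ and $\frac12-t$ are nonnegative integers, so $t=\pm\frac12$. The conclusion thus holds for large $l$, which is a contradiction. ∎

### Proof of Lemma 3.3

Write $\tilde v=(1,v)\in\mathbb R^{D+1}$. A sample of $\mathrm{Dir}[\mu]$ is a function of $\sum_v\Gamma_v\tilde v$, so it suffices to compare the laws of these sums. Split the sum as $H+Z$, where $H$ is the contribution of the heavy atoms. The law of $H$ does not depend on the assignment. For a Borel set $A$, put $f(y)=\mathbb P(y+H\in A)$.

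**Smoothness of $f$.** The vectors $(1,0)$ and $(1,-e_j)$ form a basis of $\mathbb R^{D+1}$. In this basis, $H$ has independent coordinates with the gamma density $g_M$ of shape $M$.

For shape $a\ge2$, unimodality gives $\|g_a'\|_1=2\max g_a=O(a^{-1/2})$. Writing $g_M$ as the convolution of $i$ copies of $g_{M/i}$, we obtain
$$
\|g_M^{(i)}\|_1=O(M^{-i/2})\qquad\text{for }i\le k+1 .
$$
So in this basis, all partial derivatives of $f$ of order $i\le k+1$ are continuous and $O(M^{-i/2})$, uniformly in $A$.

The vector $\tilde q_x(g)=2(1,0)-\sum_jq_x(g)_j\,(1,-e_j)$ has bounded $\ell_1$ norm in this basis. Taylor's theorem and Lemma 3.1(a) now give, for all $y$ and all $t>0$,
$$
\sum_g(-1)^gf\big(y+t\tilde q_x(g)\big)=O\big(t^{k+1}M^{-(k+1)/2}\big).\tag{6}
$$

**Interpolation.** The measures $(1-\tau)\mu_{1/2}+\tau\mu_w$ are nonnegative for $0\le\tau\le1$. Let $Z_\tau$ be the corresponding sum over the atoms that are not heavy.

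A gamma variable, viewed as a process in its shape, is a subordinator with Lévy measure $e^{-t}\,dt/t$. Hence the derivative of $\mathbb Ef(Z)$ with respect to the weight of an atom $v$ is
$$
\mathbb E\int_0^\infty\big[f(Z+t\tilde v)-f(Z)\big]e^{-t}\,\frac{dt}t .
$$
We also have
$$
\mu_w-\mu_{1/2}=\sum_x\big(w_x-\tfrac12\big)\sum_g(-1)^g\delta_{q_x(g)} .
$$
The terms $f(Z)$ cancel within each gadget, so
$$
\frac d{d\tau}\mathbb Ef(Z_\tau)=\sum_x\big(w_x-\tfrac12\big)\,\mathbb E\int_0^\infty\sum_g(-1)^gf\big(Z_\tau+t\tilde q_x(g)\big)\,e^{-t}\,\frac{dt}t .
$$
By (6), this is $O(KM^{-(k+1)/2})$. Integrate over $\tau$ and take the supremum over $A$. ∎

### Proof of Lemma 3.4

Write $P=P_\Phi$ and $\mu=\mu_{1/2}$, and let $\bar v$ be the centroid of $\mu$. For an observation $y$, put
$$
Y=N(y-\bar v)/\sqrt M .
$$
We use only its first $D$ coordinates.

Each atom of $\mu$ has weight at most $M$ and has $O(1)$ nonzero entries, all of them bounded. Each coordinate is nonzero at $O(1)$ atoms. In particular, $\bar v_j=O(M/N)$.

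**Step 1: moments under $P$.** Under $P$, the vector $Y$ is the sum of
$$
X=\frac N{\sqrt M}\sum_v\phi_v(v-\bar v)
$$
and an independent Gaussian vector with covariance $O(1/M)\,I$. Put $X^*=M^{-1/2}\sum_v\Gamma_v(v-\bar v)$. By (1), for $|\alpha|$ bounded,
$$
\begin{aligned}
\mathbb E(X^*)^\alpha&=(1+O(1/N))\,\mathbb EX^\alpha,\\
\kappa_\alpha(X^*)&=(|\alpha|-1)!\,M^{-|\alpha|/2}\int(v-\bar v)^\alpha\,d\mu .
\end{aligned}\tag{7}
$$
The integral is $0$ for $|\alpha|=1$ and $O(M)$ for $|\alpha|\ge2$. So under $P$, all moments of $X$ and $Y$ of any fixed order are $O(1)$.

**Step 2: a variance bound.** Let $\mathcal I$ be the set of multi-indices of degree between $1$ and $16$ that are supported in some $U_C$. Each coordinate occurs in $O(1)$ of them. For $h=\sum_{\alpha\in\mathcal I}a_\alpha Y^\alpha$, Step 1 gives
$$
\sum_j\|\partial_jh\|_{L^4(P)}^2=O(|a|^2).
$$

View $h$ as a function of the $\Gamma_v$ and of the standard Gaussian vector $\zeta$ that generates the noise. The Poincaré inequalities for the gamma and Gaussian laws tensorize (Bakry et al., 2014), and give
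$$
\mathrm{Var}_P(h)\le\mathbb E\sum_v\Gamma_v(\partial_{\Gamma_v}h)^2+\mathbb E|\nabla_\zeta h|^2 .
$$
The second term is $O(|a|^2)$. For the first, write $\nabla h$ for the gradient in $Y$. Then
$$
\partial_{\Gamma_v}h=\frac N{\sqrt M\,\Gamma}\Big\langle\nabla h,\;v-\sum_{v^*}\phi_{v^*}v^*\Big\rangle .
$$
A variance is at most a second moment, so
$$
\sum_v\Gamma_v(\partial_{\Gamma_v}h)^2\le\frac{N^2}{M\Gamma}\sum_v\phi_v\langle\nabla h,v\rangle^2 .
$$
Here $\Gamma$ is independent of $(\phi,\zeta)$, and $\mathbb E\Gamma^{-1}=1/(N-1)$. Also $\|N\phi_v\|_{L^2}\le M+1$. By the Cauchy–Schwarz inequality, the first term is
$$
O\Big(\sum_v\|\langle\nabla h,v\rangle\|_{L^4(P)}^2\Big)=O(|a|^2),
$$
where the last step uses the sparsity of the atoms. Thus $\mathrm{Var}_P(h)=O(|a|^2)$.

**Step 3: moments under $Q$.** By Chebyshev's inequality, there is $t=O(|a|)$ such that the event $\{|h-\mathbb E_Ph|\le t\}$ has $P$-probability at least $(1+\varepsilon)/2$. Its $Q$-probability is then at least $(1-\varepsilon)/2$.

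The law $Q$ is log-concave. Theorem 8 of Carbery and Wright (2001) states that, for such a law and a polynomial $h_0$ of degree at most $16$,
$$
(\mathbb E_Q|h_0|)^{1/16}\;Q(|h_0|\le t)=O(t^{1/16}),
$$
with a constant independent of the dimension. Taking $h_0=h-\mathbb E_Ph$ gives $|\mathbb E_Qh-\mathbb E_Ph|=O(|a|)$.

Now choose $a_\alpha=\mathbb E_QY^\alpha-\mathbb E_PY^\alpha$. Then $|a|^2=O(|a|)$, so $|a|=O(1)$. The set $\mathcal I$ is the disjoint union of $T$ parts, one for each copy of $\Phi$. In some copy, therefore, every $a_\alpha$ is $O(T^{-1/2})$. In that copy, the corresponding cumulants of $Y$ under $P$ and $Q$ are bounded and differ by $O(T^{-1/2})$.

**Step 4: from cumulants to vertices.** Fix a clause $C$ of that copy, and restrict all vectors to $U_C$. Under $Q$, the vector $Y$ is the sum of the centered vector
$$
\hat X=\frac{N'}{\sqrt M}\sum_i\phi_iu_i
$$
and an independent Gaussian vector. The variances of $\hat X$ are at most those of $Y$, and its cumulants of order at least three equal those of $Y$. Hence its moments up to order $16$ are $O(1)$.

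By (1), the relations (7) also hold for $\hat X$ and $\hat X^*=M^{-1/2}\sum_i\Gamma_iu_i$, with $\sum_iu_i^\alpha$ in place of the integral. Passing from $X$ to $X^*$, or from $\hat X$ to $\hat X^*$, thus changes each cumulant of order at most $16$ by $O(1/N)$. For $3\le|\alpha|\le16$, we conclude that
$$
\sum_iu_i^\alpha-\int(v-\bar v)^\alpha\,d\mu=O\big(M^8(T^{-1/2}+N^{-1})\big)=O(M^{-1/2}),
$$
because $N\ge T=M^{17}$.

It remains to remove $\bar v$. The atoms that are nonzero on $U_C$ have total mass $O(M)$, and replacing $v-\bar v$ by $v$ changes their contribution by $O(M^2/N)$. The other atoms contribute $O(N(M/N)^3)$. Both errors are $O(M^{-1/2})$, which proves (3). ∎

### Proof of Lemma 3.5

Work in the copy given by Lemma 3.4. Every polynomial to which we apply (3) below has bounded coefficients and only monomials of degree between $4$ and $16$.

**Each variable selects a parity.** Fix $x$ and restrict all vectors to $W_x$, which lies in some $U_C$. The atoms of $\mu_{1/2}$ are of three kinds.

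* The heavy atoms have $z_0\in\{0,-1\}$, so $\psi(z_0)=0$ on them.
* The points $q_x(g)$ with $g\ge4$ have weight $1/2$ and $\psi(z_0)=1$.
* All other atoms have private part zero. Only $O(1)$ of them are nonzero on $W_x$, and these have bounded weights and entries.

So the measure $\psi(z_0)\,\mu_{1/2}$, projected to $W_x$, satisfies (2) with $\eta=0$ and with a constant $B_0$ depending only on the gadget.

Fix a small $\rho$, and take $\eta$ from Lemma 3.2 with $B=B_0+1$. By (3), the restricted vectors $u_i$ satisfy (2) once $M$ is large. Hence they select a parity. Set $w_x=1$ if it is even and $w_x=0$ if it is odd.

**Different variables use different vertices.** Let $x$ and $y$ be distinct variables of one clause. Write $u'_x$ and $u'_y$ for the private parts of $u$ in their gadgets. The polynomial $|u'_x|^2|u'_y|^2$ vanishes at every atom of $\mu_{1/2}$. By (3), its sum over the $u_i$ is $O(M^{-1/2})$.

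By Lemma 3.1(b), the private part is bounded away from zero near each $q(g)$ with $g\ge4$. So for large $M$, no $u_i$ is within $\rho$ of such a point on both $W_x$ and $W_y$.

**Every clause is satisfied.** Fix a clause $C$ and consider the polynomial $\psi(u_C)$, where $u_C$ is the coordinate of $u$ belonging to $C$. For $x\in C$, put
$$
\beta_x=\frac12\sum_g\psi\big(q_x(g)_C\big).
$$
Since $k\ge6$, Lemma 3.1(a) shows that $\beta_x$ is also the sum of $\psi(q_x(g)_C)$ over either parity class. The heavy atoms contribute nothing, and $\psi(1)=1$. Therefore (3) gives
$$
\sum_i\psi\big((u_i)_C\big)=\sum_{x\in C}\beta_x-1+O(M^{-1/2}).\tag{8}
$$

Suppose that $w$ violates $C$. Then for each $x\in C$, the port of $x$ assigned to $C$ has the parity that was not selected. The points $q_x(g)$ with $g\le3$ of the selected parity thus have $C$-coordinate zero. So the selected points with $g\ge4$ account for all of $\beta_x$.

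Each of these points has some $u_i$ within $\rho$ of it on $W_x$. These indices $i$ are distinct for distinct pairs $(x,g)$. Since $\psi\ge0$, it follows that
$$
\sum_i\psi\big((u_i)_C\big)\ge\sum_{x\in C}\beta_x-O(\rho).
$$
For small $\rho$ and large $M$, this contradicts (8).

**Computation.** To find $w_x$, test whether some $u_i$, restricted to $W_x$, lies within $3\rho/2$ of a fixed rational point at distance at most $\rho/4$ from $q(4)$. Do this in all $T$ copies, and return an assignment that satisfies $\Phi$. ∎

### Proof of Lemma 3.7

A *box* is a set $I$ of coordinates together with values $a_i,b_i\in\Lambda$ for $i\in I$, where $b_i-a_i\ge\rho$. A set of points *realizes* the box if its restriction to $I$ contains all of $\prod_{i\in I}\{a_i,b_i\}$. Every nonempty set realizes the empty box.

Put $\ell=\lceil d(N+1)^{1/d}\rceil$, so that $\binom\ell d\ge N+1$.

**The set $X$ realizes no box with $\ell$ coordinates.** Suppose that it does. Choose $N+1$ distinct subsets $J\subset I$ of size $d$. For each of them, pick a point $x_J\in X$ that equals $b_i$ on $J$ and $a_i$ on $I\setminus J$, and put
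$$
h_J(x)=\prod_{i\in J}\frac{x_i-a_i}{b_i-a_i}.
$$
The matrix $\big(h_J(x_{J^*})\big)_{J,J^*}$ is the identity. Its entries are inner products of the vectors $m(x_{J^*})$ with coefficient vectors of norm at most $(4N/\rho)^d$.

Replace each $m(x_{J^*})$ by its projection onto $W$. This changes every entry by at most $1/(2N+2)$. The new matrix has order $N+1$ and is strictly diagonally dominant, yet its rank is at most $N$. This is a contradiction.

Consequently, with $B=3K|\Lambda|^2$, the set $X$ realizes at most $B^\ell$ boxes.

**Every subset $Y\subset X$ with $|Y|\ge B^j$ realizes at least $2^j$ boxes.** We use induction on $j$. The case $j=0$ is clear.

For $j\ge1$, form at least $|Y|/3$ disjoint pairs in $Y$. The points of each pair take values $a$ and $b\ge a+\rho$ in some coordinate $i$. There are at most $B/3$ triples $(i,a,b)$, so one triple is shared by at least $B^{j-1}$ pairs. We obtain subsets $Y_a$ and $Y_b$, each of size at least $B^{j-1}$, on which coordinate $i$ equals $a$ and $b$ respectively.

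A box realized by either subset does not involve coordinate $i$. A box realized by both can be extended by $(i,a,b)$ to a further box realized by $Y$. The count for $Y$ is therefore at least the sum of the counts for $Y_a$ and $Y_b$, which is at least $2^j$.

Combining the two statements gives $2^{\lfloor\log_B|X|\rfloor}\le B^\ell$. Hence $\log|X|=O(\ell\log^2B)$. ∎

### Proof of Lemma 3.8

Let $\Sigma=\Sigma_{\mathcal S}+tR$ be the covariance of $P_{V,t}$, with $\Sigma_{\mathcal S}$ as in (5). Put $a=\Sigma^{-1}h$. Then
$$
h=\Sigma_{\mathcal S}a+tRa,\qquad a^\top\Sigma a\le4|h|^2 .
$$
The vector $tRa$ has Mahalanobis norm at most $2|h|$ for $\mathcal N(0,tR)$. Translating the Gaussian part by it therefore costs at most $|h|$ in total variation.

Translating the simplex part by $\Sigma_{\mathcal S}a$ amounts to translating the uniform weights by the vector
$$
\beta_i=\frac{\langle v_i-\bar v,a\rangle}{N(N+1)}.
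$$
This vector has sum zero, and $\|\beta\|_1\le\sqrt N|\beta|\le2|h|/\sqrt N$. The probability simplex and its translate by $\beta$ overlap in a fraction $(1-\|\beta\|_1/2)_+^K$ of their volume. The cost is thus at most $K\|\beta\|_1/2\le\sqrt N|h|$. Adding the two costs proves the first claim.

For the second claim, couple the two laws by using the same weights and the same standard Gaussian vector. Since $|\sqrt t-\sqrt{\tilde t}|\le\rho$, the expected distance between the two samples is at most $2\sqrt K\rho$. After convolution with $G_\tau$, the two laws are therefore within TV distance $\sqrt K\rho/\tau$. By the first claim, this convolution changes each law by at most $2N\tau$. Taking $\tau=\sqrt\rho$ gives the bound $5N\sqrt\rho$. ∎
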